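\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Pw}{\mathrm{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pl}{\mathcal{L}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\tr}{\operatorname{Tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Symmetry-Aware Feature Learning at Nearly Linear Rank:\\
Sharp Thresholds and a Lower Bound for Every Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

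\begin{document}
\maketitle

\begin{abstract}
We prove that a known symmetry of order $r$ saves online SGD a factor $r$ in samples, for groups of size up to $d/\operatorname{polylog}(d)$. The target is a Gaussian multi-index model in $\R^d$ whose $r$ directions form one group orbit, with a polynomial link of information exponent $p\ge3$. Waber, Piccolo, Dandi and Krzakala showed that, for cyclic groups of order $r=d^\delta$ with $\delta<1/2$, weight sharing and data augmentation need $\widetilde\Theta(d^{p-1})$ samples, against $\widetilde\Theta(rd^{p-1})$ for an untied network. They conjectured that this separation survives beyond $r=\sqrt d$. We prove it for every $\delta<1$, and for non-cyclic groups as well. We also determine the recovery time up to a factor $1+o(1)$, and upgrade weak recovery to strong recovery, with vanishing prediction error for the tied network. Finally, the earlier lower bound concerns prescribed learning rates. We show that the untied learner needs $\widetilde\Omega(rd^{p-1})$ samples under every deterministic learning-rate schedule, for all $r\le d$. The proofs use a cancellation among the teacher directions: symmetry controls the mean of their interaction, and Gaussian concentration controls its fluctuations.
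\end{abstract}

\begingroup\small\tableofcontents\endgroup

\section{Introduction}

A learner that knows the symmetries of its task can use each observation several times. It may do so through its architecture, by sharing weights, or through its data, by training on transformed inputs. In both cases one expects the gain to grow with the size of the group. For translations, this size is a fraction of the input dimension set by the stride, so large groups are the case of most interest. We ask
\begin{quote}
\emph{Does the gain remain proportional to the size of the group when the group is almost as large as the dimension, and can a symmetry-agnostic learner make up for it by tuning its learning rate?}
\end{quote}

\paragraph{A teacher generated by one orbit}
We use the model of \citet{waber}, in which the target is
\[
f^\ast(x)=\frac1{\sqrt r}\sum_{g\in\G}\sigma(\langle gw^\ast,x\rangle),\qquad x\sim\mathcal N(0,\Id_d),
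\]
for a group $\G$ of order $r$ and a link $\sigma$ with information exponent $p\ge3$. They compare a tied network ($\mathsf T$), an untied network ($\mathsf U$), and an untied network with full augmentation ($\mathsf A$), all trained by spherical online stochastic gradient descent (SGD). For cyclic shifts with $r=d^\delta$ and $\delta<1/2$, and for prescribed learning rates, their main theorem gives the weak recovery sample complexities
\begin{equation}\label{eq:separation}
\widetilde\Theta(d^{p-1})\quad\text{for }\mathsf T\text{ and }\mathsf A,\qquad\qquad
\widetilde\Theta(rd^{p-1})\quad\text{for }\mathsf U.
\end{equation}

\paragraph{The square-root barrier}
Two teacher directions overlap by about $d^{-1/2}$. Adding up the $r$ resulting interactions in absolute value therefore gives a small error only if $r\ll\sqrt d$. \citet{waber} conjecture that~\eqref{eq:separation} persists for $\sqrt d\lesssim r\ll d$. They expect a different mechanism there, in which the largest initial correlation loses its lead.

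\paragraph{The separation at nearly linear rank}
We prove~\eqref{eq:separation} whenever $r\to\infty$ and $r\le d/(\log d)^A$, for a constant $A=A(\sigma)$. This covers every exponent $\delta\in(0,1)$. The direction with the largest initial correlation is in fact the one recovered, throughout this range. The transition is also sharp: with learning rate $\eta$, the tied network passes from correlation $o(1)$ to correlation $1-o(1)$ after
\[
\frac{1+o(1)}{p(p-2)a_p^2\,\eta}\Bigl(\frac{d}{2\log r}\Bigr)^{(p-2)/2}
\]
samples, where $a_p$ is the first nonzero Hermite coefficient of $\sigma$. An untied weight takes $(1+o(1))\,r$ times as long.

\paragraph{Learning rates cannot close the gap}
In~\eqref{eq:separation}, the prescribed rate makes the untied drift $r$ times smaller than the tied one. This leaves open whether the separation comes from symmetry or from the choice of rates. We show that the untied learner needs $\widetilde\Omega(rd^{p-1})$ samples for every deterministic sequence of step sizes, however large or irregular, and for every $r\le d$.

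\paragraph{Proof mechanism}
We show that the interactions cancel along the whole trajectory. The $r$ correlations have the same law, so the mean of their interaction is governed by a single eigenvalue of the teacher Gram matrix. To bound its fluctuations, we compare SGD with a clipped process that depends stably on Gaussian variables. The relative size of the interaction is then $\sqrt{r/d}$, up to logarithms, in place of $r/\sqrt d$. Subsection~\ref{sec:overview} gives more detail.

\section{Setting}

\subsection{Teacher model}

\begin{assumption}[Symmetry group]\label{hyp:group}
$\G$ is a group of $r$ orthogonal $d\times d$ matrices, and $\tr g=0$ for every $g\in\G\setminus\{\Id_d\}$.
\end{assumption}

Any group that permutes the coordinates freely qualifies. Examples are the cyclic shifts by multiples of $d/r$, treated by \citet{waber}, and the translations of a periodic image. The average of $\G$ is a projection with trace $d/r$, so $r\le d$. Set
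\[
f_w(x)\coloneqq\frac1{\sqrt r}\sum_{g\in\G}\sigma(\langle gw,x\rangle).
\]
The samples are $x_t\overset{\mathrm{i.i.d.}}\sim\mathcal N(0,\Id_d)$ and $y_t=f^\ast(x_t)$, where $f^\ast\coloneqq f_{w^\ast}$ and $w^\ast\in\mathbb S^{d-1}$.

\begin{assumption}[Link function]\label{hyp:link}
In the orthonormal Hermite basis, $\sigma=\sum_{j=p}^Pa_jh_j$ with $3\le p\le P$ and $a_p\ne0$. The link does not depend on $d$, and it is an even function if $p$ is even.
\end{assumption}

For $k\in\G$, write $u_k\coloneqq kw^\ast$ and $m_k(w)\coloneqq\langle u_k,w\rangle$. An even link does not identify signs, so we measure recovery by
\[
\widetilde m_k(w)\coloneqq|m_k(w)|\quad(p\text{ even}),\qquad\qquad\widetilde m_k(w)\coloneqq m_k(w)\quad(p\text{ odd}).
\]

\subsection{Learning procedures}

The tied student has one weight $w\in\mathbb S^{d-1}$. The untied student has $s$ weights $W=(w^1,\dots,w^s)$ on the sphere, and predicts $f^{\mathsf U}_W(x)\coloneqq s^{-1/2}\sum_j\sigma(\langle w^j,x\rangle)$. The three procedures use the correlation losses
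\[
L^{\mathsf T}\coloneqq-yf_w(x),\qquad L^{\mathsf U}\coloneqq-yf^{\mathsf U}_W(x),\qquad L^{\mathsf A}\coloneqq-\frac yr\sum_{g\in\G}f^{\mathsf U}_W(gx).
\]

\paragraph{Online spherical SGD}
At step $t$, each weight moves against the spherical gradient of the loss on $(x_t,y_t)$ and is then normalized. Given a reference rate $\eta$, the step sizes prescribed by \citet{waber} are
\begin{equation}\label{eq:rates}
\eta^{\mathsf T}=\eta,\qquad\eta^{\mathsf U}=\sqrt{s/r}\;\eta,\qquad\eta^{\mathsf A}=\sqrt{rs}\;\eta.
\end{equation}
As they observe, the weights do not interact, and $L^{\mathsf A}(W)=(rs)^{-1/2}\sum_jL^{\mathsf T}(w^j)$. Let $\Pw_w\coloneqq\Id_d-ww^\top$, let $\widehat\nabla$ be the Euclidean gradient in $w$, and let $\propto$ indicate normalization to unit length. Each tied or augmented weight follows
\begin{equation}\label{eq:tied}
w_t\propto w_{t-1}+\eta\,y_t\,\Pw_{w_{t-1}}\widehat\nabla f_{w_{t-1}}(x_t),
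\end{equation}
and each untied weight follows
\begin{equation}\label{eq:untied}
w_t\propto w_{t-1}+\alpha_t\,y_t\,\sigma'(\langle w_{t-1},x_t\rangle)\,\Pw_{w_{t-1}}x_t.
\end{equation}
Here $\alpha_t$ is the untied step size at time $t$ divided by $\sqrt s$. Under~\eqref{eq:rates}, $\alpha_t=\eta/\sqrt r$.

\section{Main results}

\begin{assumption}[Random teacher and initialization]\label{hyp:init}
The teacher and the initial weights are uniform on $\mathbb S^{d-1}$, and independent of each other and of the inputs. The width satisfies $s\le d^\kappa$ for a fixed, arbitrarily large $\kappa$.
\end{assumption}

\subsection{Recovery at nearly linear rank}

Our recovery results hold in the regime
\begin{equation}\label{eq:regime}
r\to\infty,\qquad r\le d(\log d)^{-A},\qquad d^{-\kappa}\le\eta\le d^{-p/2}(\log d)^{-A}.
\end{equation}
Define
\[
n_{\mathsf T}=n_{\mathsf A}\coloneqq\frac1{p(p-2)a_p^2\,\eta}\Bigl(\frac d{2\log r}\Bigr)^{(p-2)/2},\qquad n_{\mathsf U}\coloneqq r\,n_{\mathsf T}.
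\]

\begin{theorem}[Sharp recovery threshold]\label{thm:main}
Under Assumptions~\ref{hyp:group}--\ref{hyp:init}, there is $A=A(\sigma)$ such that the following holds in the regime~\eqref{eq:regime}, with the step sizes~\eqref{eq:rates}. Fix $\varepsilon\in(0,1)$, a procedure $\mathsf k\in\{\mathsf T,\mathsf U,\mathsf A\}$, and one of its weights $w_t$. Let $k_\ast$ maximize $\widetilde m_k(w_0)$. With probability $1-o(1)$:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item $\max_k|m_k(w_t)|\le C_{\sigma,\varepsilon}\sqrt{\log r/d}$ for all $t\le(1-\varepsilon)n_{\mathsf k}$;
\item $\widetilde m_{k_\ast}(w_t)\ge1-d^{-2/5}$ for all $(1+\varepsilon)n_{\mathsf k}\le t\le d^\kappa n_{\mathsf k}$;
\item if $\mathsf k=\mathsf T$, then $\E_x(f_{w_t}(x)-f^\ast(x))^2=O(d^{-1/5})$ for all $t$ as in \textup{(ii)};
\item every weight of the procedure satisfies $\max_k|m_k(w^j_t)|\le d^{-1/2}(\log d)^2$ for all $t\le n_{\mathsf k}(\log d)^{-A}$.
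\end{enumerate}
\end{theorem}

Weak recovery at level $\rho\in(0,1)$ asks that some weight reach $\widetilde m_k\ge\rho$ for some $k$. Take $\eta=d^{-p/2}(\log d)^{-A'}$ with any fixed $A'\ge A$. Parts (ii) and (iv) then give~\eqref{eq:separation} for $r=d^\delta$ and every $\delta\in(0,1)$.

\begin{corollary}[Strong orbit coverage]\label{cor:coverage}
In the setting of Theorem~\ref{thm:main}, let $\mathsf k\in\{\mathsf U,\mathsf A\}$ and $s\ge(1+\varepsilon)r\log r$. With probability $1-o(1)$, we have $\min_k\max_j\widetilde m_k(w_t^j)\ge1-d^{-2/5}$ for all $t$ as in \textup{(ii)}.
\end{corollary}

\subsection{Arbitrary learning rates}

\begin{theorem}[Lower bound for every schedule]\label{thm:lower}
Suppose that Assumptions~\ref{hyp:group} and~\ref{hyp:init} hold, with any $1\le r\le d$. Let $\sigma=\sum_{j=p}^Pa_jh_j$ be fixed, with $p\ge2$ and $a_p\ne0$. There is $B=B(\sigma)$ such that, for every deterministic sequence of positive step sizes, the untied procedure satisfies
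\[
\max_{j\le s}\max_{k\in\G}|m_k(w^j_t)|\le\frac{(\log d)^B}{\sqrt d}\qquad\text{for all }t\le\frac{r\,d^{p-1}}{(\log d)^B}
\]
with probability $1-o(1)$, uniformly over the sequence.
\end{theorem}

Thus the tied and augmented learners beat the best-tuned untied learner by a factor $\widetilde\Omega(r)$. For the untied learner, the rate~\eqref{eq:rates} with $\eta=\widetilde\Theta(d^{-p/2})$ is optimal up to logarithms.

\begin{remark}[Scope]
We do not prove recovery for $d(\log d)^{-A}<r\le d$. If the conjectured range $r\ll d$ is read as $r=o(d)$, a polylogarithmic window therefore remains open. Theorem~\ref{thm:lower} concerns the update~\eqref{eq:untied}. It does not cover data-dependent step sizes or other algorithms.
\end{remark}

\section{Related work}

\paragraph{Weight sharing and data augmentation}
The closest work is \citet{waber}. We take from it the model, the reduction to one weight, the initialization gap, the damping lemma, the coupon-collector argument for coverage, and the division into a selection phase and a growth phase. That paper also treats subspace recovery for the quadratic link, whose upper bound we do not revisit. \citet{lahoti} separate convolutional from locally connected networks in a patch model. \citet{mori} find that weight sharing accelerates online SGD by the number of positions, for uncorrelated positions and large feature dimension.

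\paragraph{Growing rank and selection}
Selection of the largest initial correlation has been analyzed for multi-spiked tensor PCA \citep{bgp} and for orthogonal additive teachers \citep{simsek,ren}. In the orthogonal case, \citet{ren} obtain sharp transition times. \citet{oko} learn sums of $r$ nearly orthogonal ridge functions from $\widetilde O(rd^{p-1})$ samples, under a condition that requires $r\lesssim\sqrt d$ for random directions. For the tensor power method, \citet{sharan} reach rank $o(d)$ by expanding $O(\log\log d)$ exact iterations with independent random components. Our directions all come from one vector, and our trajectory has polynomially many noisy steps. The idea of keeping iterates incoherent through an auxiliary trajectory is familiar from leave-one-out analysis \citep{chen}. Here no direction can be left out, and symmetry takes the place of independence.

\paragraph{Dependence on the learning rate}
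\citet{bgj} identified the scale $d^{p-1}$ for single-index models, under a ceiling on the step size. \citet{barzilai} prove lower bounds of this order for unconstrained SGD with bounded gradients and a constant step of size $\widetilde O(d^{-1/2})$. We use the same competition between drift and noise as these works. The bound of \citet{barzilai} is expressed through the Euclidean norm of the population gradient. For one untied weight this norm is of order $d^{-(p-1)/2}$ at initialization, so the extra factor $r$ requires coordinatewise control. For other updates, the learning rate can change the sample complexity exponent \citep{tsiolis}.

\section{Proof outline}

\subsection{Proof overview}\label{sec:overview}

Let $U(v)$ be the $d\times r$ matrix with columns $(kv)_{k\in\G}$. Define
\[
U\coloneqq U(w^\ast),\qquad K\coloneqq U^\top U,\qquad\omega\coloneqq\|K-\Id_r\|,\qquad\mu\coloneqq\max_{k\ne k'}|K_{kk'}|,
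\]
where $\|\cdot\|$ is the Euclidean or operator norm. We follow the vector $\bm_t\coloneqq U^\top w_t$, with coordinates $m_{k,t}$. Note that $\|\bm_t\|^2\le\|K\|$. Put
\[
\phi(z)\coloneqq\sum_{j=p}^Pa_j^2z^j,\qquad q\coloneqq p-2,\qquad a_\ast\coloneqq pa_p^2.
\]
Scalar functions act entrywise. The drift of $\bm_t$ is proportional to
\begin{equation}\label{eq:drift}
b(\bm)\coloneqq(K-\bm\bm^\top)\phi'(\bm)=\phi'(\bm)+(K-\Id_r)\phi'(\bm)-\langle\bm,\phi'(\bm)\rangle\,\bm.
\end{equation}

\paragraph{Cancellation in the interaction}
The difficulty is the middle term in~\eqref{eq:drift}. If all correlations are of order $d^{-1/2}$, it can exceed the first term by a factor $r/\sqrt d$. We show that SGD avoids such points. We clip $\phi'$ at a level that only the leading correlation can exceed. The clipped dynamics amplifies perturbations by at most a power of $\log d$, so its interaction term concentrates around a small mean.

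\paragraph{Two sources of symmetry}
The tied update commutes with $\G$ for each sample. We can therefore freeze the samples and use only the Gaussian initialization. The untied update is symmetric only in law. There we couple the gradient to a Gaussian vector that is independent of its scalar prefactor. This coupling works for steps of any size.

\paragraph{Finite memory}
An untied step rotates the weight by an angle of order $\theta_t=\min\{1,\alpha_t\sqrt d\}$, and the weight forgets its past once the $\theta_t^2$ add up to $(\log d)^2$. By Cauchy--Schwarz, the drift gathered within such a window is negligible unless the window contains $\widetilde\Omega(rd^{p-1})$ steps.

\subsection{Statements for one weight}

\begin{lemma}[Geometry of the orbit]\label{lem:geometry}
With probability $1-o(1)$, we have $\mu\le d^{-1/2}\log d$ and $\omega\le\sqrt{r/d}\,(\log d)^2$.
\end{lemma}

From now on we fix a teacher satisfying these bounds. Constants $c,C$ depend only on $\sigma$. The symbol $\pl$ denotes a factor $(\log d)^C$ that may change from line to line; its exponent never depends on $A$, $B$ or $\kappa$. Thus $\|K\|\le\pl$ always, and $\|K\|\le2$ in the regime~\eqref{eq:regime}. An event holds \emph{with overwhelming probability} (w.o.p.) if, for each fixed $D$, it fails with probability at most $d^{-D}$ for large $d$. All such statements are uniform in their parameters, so we may intersect polynomially many of them. All time horizons are polynomial in $d$.

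\begin{lemma}[Initialization]\label{lem:init}
Assume~\eqref{eq:regime} with $A\ge10$. Put $\nu\coloneqq(\log d)^{-2}$ and $z_0\coloneqq\widetilde m_{k_\ast}(w_0)$. There is a deterministic $\varepsilon_d\to0$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:regular}
\Bigl|\frac{z_0}{\sqrt{2\log r/d}}-1\Bigr|\le\varepsilon_d,\qquad\|\bm_0\|_\infty\le2z_0,\qquad\max_{k\ne k_\ast}\widetilde m_k(w_0)\le(1-\nu)z_0.
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{sec:geometry}. By the \emph{prescribed dynamics} we mean~\eqref{eq:tied}, or~\eqref{eq:untied} with $\alpha_t=\eta/\sqrt r$, under Assumption~\ref{hyp:link} and in the regime~\eqref{eq:regime} with $A=A(\sigma)$ large. Its \emph{effective rate} is $\gamma\coloneqq\eta$ in the first case and $\gamma\coloneqq\eta/r$ in the second.

\begin{theorem}[Recovery of the initial leader]\label{thm:one}
Consider the prescribed dynamics, fix $\varepsilon\in(0,1)$ and $D_0>0$, and put $t_\ast\coloneqq(qa_\ast\gamma z_0^q)^{-1}$. W.o.p., if~\eqref{eq:regular} holds, then
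\[
\|\bm_t\|_\infty\le C_\varepsilon z_0\ \text{ for }t\le(1-\varepsilon)t_\ast,\qquad\widetilde m_{k_\ast}(w_t)\ge1-d^{-2/5}\ \text{ for }(1+\varepsilon)t_\ast\le t\le d^{D_0}.
\]
\end{theorem}

\begin{theorem}[Non-escape]\label{thm:nonescape}
\textup{(a)} For the prescribed dynamics, w.o.p.\ $\|\bm_t\|_\infty\le d^{-1/2}(\log d)^2$ whenever $\gamma t\le d^{q/2}(\log d)^{-A}$.

\textup{(b)} For~\eqref{eq:untied} in the setting of Theorem~\ref{thm:lower}, with $B=B(\sigma)$ large, w.o.p.\ $\|\bm_t\|_\infty\le d^{-1/2}(\log d)^B$ whenever $t\le rd^{p-1}(\log d)^{-B}$.
\end{theorem}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:lower}]
On~\eqref{eq:regular} we have $t_\ast=(1+o(1))n_{\mathsf k}$. Hence Theorem~\ref{thm:one}, applied with $\varepsilon/2$, gives (i) and (ii). Since $\gamma n_{\mathsf k}\le d^{q/2}$ for large $d$, part (iv) follows from Theorem~\ref{thm:nonescape}(a) and a union bound over the weights. Theorem~\ref{thm:lower} follows from Theorem~\ref{thm:nonescape}(b) in the same way.

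For (iii), note that $f_{gw}=f_w$ for $g\in\G$, and that $f_{-w}=f_w$ when $p$ is even. By (ii) we may therefore assume $w=w^\ast+e$ with $\|e\|^2\le2d^{-2/5}$. Hermite orthogonality gives
\[
\E_x(f_w-f^\ast)^2=\sum_{g\in\G}\bigl[\phi(\langle gw,w\rangle)-2\phi(\langle gw^\ast,w\rangle)+\phi(\langle gw^\ast,w^\ast\rangle)\bigr].
\]
The identity contributes $O(\|e\|^2)$. For any other $g$, the three inner products are bounded in absolute value by $\mu+|\langle u_g,e\rangle|+|\langle u_{g^{-1}},e\rangle|+\|e\|^2$. Since $|\phi(z)|\le C|z|^3$ and $\|U^\top e\|^2\le2\|e\|^2$, the sum is $O(\|e\|^2+r\mu^3+r\|e\|^6)=O(d^{-1/5})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Condition~\eqref{eq:regular} and the law of $w_0$ are invariant under $\G$. Hence each initial weight satisfies~\eqref{eq:regular} and has a given leader with probability $(1-o(1))/r$. Some direction is left without such a weight with probability at most $r\exp(-(1-o(1))s/r)=o(1)$. Now apply Theorem~\ref{thm:one} to all $s$ weights by a union bound.
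\end{proof}

\section{Correlation dynamics and auxiliary estimates}

For a random scalar, vector or matrix $X$, we write $X\prec\Gamma$ if $\|X\|\le\pl\Gamma$ w.o.p.\ and, for each fixed $D$, $\E\|X\|^D\le(d^C\Gamma)^D$ for large $d$. For a quantity produced at step $t$, this is understood conditionally on the past, whose conditional expectation is $\E_{t-1}$. The relation is preserved by sums and products, and it implies $\E\|X\|^2\le\pl\Gamma^2$. Conversely, suppose that the entries of $X$ are Gaussian polynomials of bounded degree and that $\E\|X\|_{\mathrm F}^2\le\pl\Gamma^2$. Then $X\prec\Gamma$, by hypercontractivity at moment order $(\log d)^2$.

\subsection{Martingale and damping bounds}

\begin{lemma}\label{lem:martingale}
Let $(X_t)$ be martingale differences whose values are matrices with at most $d$ rows and columns.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item Suppose that $X_t\prec R$, and that $\E_{t-1}X_tX_t^\top$ and $\E_{t-1}X_t^\top X_t$ have norm at most $\varsigma_t^2$, with $R$ and $\varsigma_t$ deterministic. Then w.o.p.\ all partial sums have norm at most $\pl\bigl(R+(\sum_t\varsigma_t^2)^{1/2}\bigr)$. In particular, if $X_t\prec\varsigma_t$, they have norm at most $\pl(\sum_t\varsigma_t^2)^{1/2}$.
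\item Suppose that $X_t\prec\Gamma_{t-1}$, where $\Gamma_t$ is adapted and lies between two fixed powers of $d$. Then w.o.p.\ $\|\sum_{i<j\le t}X_j\|\le\pl\sqrt{t-i}\,\max_{i\le j<t}\Gamma_j$ for all $i<t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), truncate $X_t$ at norm $\pl R$ and recenter. W.o.p.\ nothing is truncated. By Cauchy--Schwarz, each centering term is at most $Rd^{-D}$ for every $D$. Neither operation increases the conditional second moments. The matrix Freedman inequality \citep{tropp11} states that, for increments bounded by $R'$ and both predictable variations bounded by $V$, some partial sum has norm above $z$ with probability at most $2d\exp(-z^2/(2V+2R'z/3))$. Take $z=(\log d)^2(R'+\sqrt V)$. For (b), apply (a) to $X_j\mathbf 1_{\{\Gamma_{j-1}\le2^n\}}$ for every integer $n$ in the relevant range and every pair $i<t$.
\end{proof}

\begin{lemma}[Damping; \citealp{waber}]\label{lem:damping}
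If vectors satisfy $v_j=c_jv_{j-1}+e_j$ with $c_j\in[0,1]$, then
\[
\|v_t-c_t\cdots c_1v_0\|\le2\max_{j\le t}\|e_1+\dots+e_j\|.
\]
\end{lemma}

\begin{proof}
The coefficient $c_t\cdots c_{j+1}$ of $e_j$ lies in $[0,1]$ and is nondecreasing in $j$. Sum by parts.
\end{proof}

\subsection{Drift and noise}

Hermite orthogonality gives $\E[yf_w(x)]=\sum_k\phi(m_k(w))=\sqrt r\,\E[y\sigma(\langle w,x\rangle)]$ on the sphere. Differentiating,
\begin{equation}\label{eq:mean}
\E\bigl[y\,\Pw_w\widehat\nabla f_w(x)\bigr]=\sqrt r\,\E\bigl[y\,\sigma'(\langle w,x\rangle)\Pw_wx\bigr]=\Pw_wU\phi'(U^\top w).
\end{equation}
Multiplying the right-hand side by $U^\top$ gives $b(U^\top w)$. For $v\ne0$ and $w=v/\|v\|$, define the homogeneous tied field
\[
V(v;x)\coloneqq\|v\|\,f^\ast(x)\,\Pw_w\widehat\nabla f_w(x),
\]
and let $\mathrm DV$ be its Jacobian in $v$. The next lemma is proved in Appendix~\ref{sec:gradients}.

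\begin{lemma}[Gradient estimates]\label{lem:gradient}
For every $p\ge2$, we have $c\le\E y^2\le C\|K\|$. Moreover, uniformly over $k$, $v\ne0$ and unit vectors $w,e$,
\[
V(w)\prec\sqrt d,\qquad\mathrm DV(v)e\prec\sqrt d,\qquad\mathrm DV(v)^\top e\prec\sqrt d,\qquad\langle u_k,V(w)\rangle\prec1+\sqrt r\,|m_k(w)|.
\]
\end{lemma}

\begin{lemma}[Accumulated noise]\label{lem:noise}
For the prescribed dynamics, set
\[
E_k(i,t)\coloneqq m_{k,t}-m_{k,i}-\gamma\sum_{i\le j<t}b_k(\bm_j),\qquad h\coloneqq\eta d\,\gamma(t-i).
\]
W.o.p., for all $k$ and all $i<t$ with $h\le1$,
\begin{align}
|E_k(i,t)|&\le\pl\sqrt h\,\Bigl(d^{-1/2}+\max_{i\le j<t}|m_{k,j}|\Bigr),\label{eq:noise1}\\
|E_k(i,t)|&\le\pl\sqrt h\,\Bigl(d^{-1/2}+\max_{i\le j<t}\sqrt{1-m_{k,j}^2}\Bigr)+\pl h.\label{eq:noise2}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta\perp w_{t-1}$ be the increment before normalization, and put $\epsilon\coloneqq\sqrt{\gamma\eta d}\le1$. By~\eqref{eq:mean}, $\E_{t-1}U^\top\Delta=\gamma b(\bm_{t-1})$. Also,
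\[
\Delta\prec\epsilon,\qquad\langle u_k,\Delta\rangle\prec\epsilon\,(d^{-1/2}+|m_{k,t-1}|),\qquad|\langle u_k,\Delta\rangle|\le\|\Delta\|\sqrt{1-m_{k,t-1}^2}.
\]
For the tied update, the first two bounds follow from Lemma~\ref{lem:gradient} and $r\le d$. For the untied update, they follow from $y_t\sigma'(\langle w_{t-1},x_t\rangle)\prec1$. Normalization divides by $(1+\|\Delta\|^2)^{1/2}$, which changes the $k$th correlation by a term $\prec\epsilon^2(d^{-1/2}+|m_{k,t-1}|)$. Sum these terms, and apply Lemma~\ref{lem:martingale}(b) to the centered variables $\langle u_k,\Delta\rangle$, once with each bound.
\end{proof}

\subsection{The interaction estimate}

Fix a smooth, odd, $1$-Lipschitz function $\chi$ with $\chi(z)=z$ on $[-1,1]$ and $|\chi|\le2$. Given deterministic levels $\ell_j\in[d^{-1/2},1]$, define the clipped nonlinearities $\psi_j(z)\coloneqq\phi'(\ell_j\chi(z/\ell_j))$. Then $\psi_j(0)=0$ and
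\begin{equation}\label{eq:clip}
|\psi_j|\le C\ell_j^{q+1},\qquad|\psi_j'|\le C\ell_j^q,\qquad|\phi'(z)-\psi_j(z)|\le C|z|^{q+1}\mathbf 1_{\{|z|>\ell_j\}}\quad(|z|\le1).
\end{equation}
For the untied update, call step $j$ \emph{small} if $\alpha_j\sqrt d\le1$, and \emph{large} otherwise. Put $N\coloneqq(\log d)^2$ and
\begin{equation}\label{eq:window}
\theta_j\coloneqq\min\{1,\alpha_j\sqrt d\},\qquad\gamma_j\coloneqq\frac{\alpha_j}{\sqrt r}\mathbf 1_{\{j\text{ small}\}},\qquad t_0(t)\coloneqq\min\Bigl\{i\ge0:\sum_{i<j\le t}\theta_j^2\le N\Bigr\}.
\end{equation}
For the tied update, put $\gamma_j\coloneqq\eta$ and $t_0(t)\coloneqq0$.

\begin{proposition}[Cancellation of interactions]\label{prop:interaction}
Fix $C_0=C_0(\sigma)$. Consider either the prescribed tied dynamics at a time $t$ with $\eta t\le d^{q/2}$, or the untied update with arbitrary deterministic steps, any $r\le d$ and any $p\ge2$. If
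\begin{equation}\label{eq:budget}
\|K\|\sum_{t_0(t)<j\le t}\gamma_j\ell_{j-1}^q\le C_0\log\log d,
\end{equation}
then w.o.p.
\begin{equation}\label{eq:interaction}
\|(K-\Id_r)\psi_t(\bm_t)\|_\infty\le\pl\,\omega\,\ell_t^q\,Q_t,
\end{equation}
where
\[
Q_t\coloneqq\ell_t+\max_{j<t}\|\bm_j\|_\infty+\sum_{j<t}\gamma_{j+1}\|\phi'(\bm_j)-\psi_j(\bm_j)\|.
\]
\end{proposition}

The proof is given in Section~\ref{sec:interaction}. We first show how this estimate yields recovery.

\section{Proof of recovery}

This section proves Theorem~\ref{thm:one}. Set $\beta\coloneqq d^{-1/(4p)}$ and $C_1\coloneqq\max\{2,4(10/(qa_\ast))^{1/q}\}$. For each integer $T$ with $(d/N)^{q/2}\le\gamma T\le d^{q/2}$, consider the levels
\begin{equation}\label{eq:levels}
\ell_t\coloneqq C_1\bigl(\gamma(T-t+\nu T)\bigr)^{-1/q},\qquad0\le t\le T.
\end{equation}
They lie in $[d^{-1/2},\pl d^{-1/2}]$, and $\gamma\sum_{t<T}\ell_t^q\le C_1^q\log(1+1/\nu)\le3C_1^q\log\log d$. So~\eqref{eq:budget} holds, and w.o.p.\ the bound~\eqref{eq:interaction} holds for all such $T$ and all $t\le T$. This allows us to choose $T$ after seeing the initialization.

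We work on this event and that of Lemma~\ref{lem:noise}, and we assume~\eqref{eq:regular}. The rest of the proof is deterministic. If $p$ is even, then $b$ and $\psi_t$ are odd, and we may replace $w_t$ by $-w_t$ throughout. We can therefore assume that $z_t\coloneqq m_{k_\ast,t}$ starts at $z_0>0$. The indices $k\ne k_\ast$ are called competitors.

\subsection{Microscopic selection}

Choose $T\coloneqq\lceil(1+\nu/4)t_\ast\rceil$, which is admissible by~\eqref{eq:regular}. For $t\le T$, define
\[
S_t\coloneqq z_0+a_\ast\gamma\sum_{j<t}z_j^{q+1},\qquad H_t\coloneqq\bigl(qa_\ast\gamma\,[(1+\nu/2)t_\ast-t]\bigr)^{-1/q}.
\]
The envelope $H$ is convex and solves $H'=a_\ast\gamma H^{q+1}$, with $H_0\ge(1-\nu/2)z_0$. Since $t_\ast\ge d/\pl$, we have
\[
(1+\nu/2)t_\ast-t\ge T-t+\nu t_\ast/5\ge(T-t+\nu T)/10.
\]
It follows that
\begin{equation}\label{eq:envelope}
H_t\ge(1-\nu/2)z_0+a_\ast\gamma\sum_{j<t}H_j^{q+1},\qquad H_t\le5z_0/\nu,\qquad4H_t\le\ell_t.
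\end{equation}
Let $\tau$ be the first time at which $S_t\ge\beta$ or $t=T$. We prove by induction that, for $t\le\tau$ and $k\ne k_\ast$,
\begin{equation}\label{eq:induction}
|z_t-S_t|\le\nu^2S_t,\qquad\widetilde m_k(w_t)\le H_t,\qquad|m_{k,t}|\le4H_t.
\end{equation}
At $t=0$ this follows from~\eqref{eq:regular}. Fix $1\le t\le\tau$ and assume~\eqref{eq:induction} at all times $j<t$.

\medskip\noindent\textbf{Step 1: The coordinates decouple.}
For $j<t$, we have $d^{-1/2}\le S_j<\beta$ and $c\gamma S_j^q\le S_{j+1}/S_j-1\le1$. Hence $S_t\le2\beta$ and
\begin{equation}\label{eq:logsum}
\gamma\sum_{j<t}S_j^q\le C\log(S_t/S_0)\le C\log d,\qquad\gamma\sum_{j<t}\|\bm_j\|_\infty^q\le\pl.
\end{equation}
Only the leader can exceed $\ell_j$. So $\phi'(\bm_j)-\psi_j(\bm_j)$ is supported on $k_\ast$ and has size at most $Cz_j^{q+1}$. In particular, $Q_j\le\pl S_j$. Since $q\ge1$, the bounds~\eqref{eq:interaction} and~\eqref{eq:logsum} give
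\[
\gamma\sum_{j<t}\|(K-\Id_r)\psi_j(\bm_j)\|_\infty\le\pl\omega\gamma\sum_{j<t}d^{-q/2}S_j\le\pl\omega d^{-1/2}\,\gamma\sum_{j<t}S_j^q\le\pl\omega d^{-1/2}.
\]
Replacing $\psi_j$ by $\phi'$ adds at most $C\mu S_t\le\pl\beta d^{-1/2}$ to this sum. For the other terms in~\eqref{eq:drift}, we use
\[
|\phi'(m_{k,j})-a_\ast m_{k,j}^{q+1}|+|\langle\bm_j,\phi'(\bm_j)\rangle m_{k,j}|\le C\bigl(\|\bm_j\|_\infty+\|\bm_j\|^2\bigr)\|\bm_j\|_\infty^q\,|m_{k,j}|,
\]
where $\|\bm_j\|_\infty\le2\beta$ and $\|\bm_j\|^2\le\pl r/d+4\beta^2$. Finally, \eqref{eq:noise1} applies with $h\le\eta d^{p/2}\le(\log d)^{-A}$. For $A$ large, $\pl\,(\omega+r/d+\beta+(\log d)^{-A/2})\le\nu^3$. We conclude that, for every $k$,
\begin{equation}\label{eq:decoupled}
\Bigl|m_{k,t}-m_{k,0}-a_\ast\gamma\sum_{j<t}m_{k,j}^{q+1}\Bigr|\le\nu^3\Bigl(d^{-1/2}+\max_{j<t}|m_{k,j}|\Bigr).
\end{equation}
The same bound holds at earlier times.

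\medskip\noindent\textbf{Step 2: Closing the induction.}
For the leader, the right-hand side of~\eqref{eq:decoupled} is at most $3\nu^3S_t\le\nu^2S_t$. For a competitor, it is at most $21\nu^2z_0\le\nu z_0/2$ by~\eqref{eq:envelope}. If $p$ is even, then
\[
|m_{k,t}|\le(1-\nu)z_0+a_\ast\gamma\sum_{j<t}H_j^{q+1}+\nu z_0/2\le H_t.
\]
If $p$ is odd, the sum in~\eqref{eq:decoupled} is nonnegative, so $m_{k,t}\ge-3z_0\ge-4H_t$, and likewise at earlier times. If $m_{k,j}\ge0$ for all $j<t$, the last display again gives $m_{k,t}\le H_t$. Otherwise, let $i<t$ be the last time at which $m_{k,i}<0$. Subtracting~\eqref{eq:decoupled} at the times $t$ and $i$ gives
\[
m_{k,t}\le a_\ast\gamma(3z_0)^{q+1}+a_\ast\gamma\sum_{i<j<t}H_j^{q+1}+\nu z_0\le H_t.
\]
This proves~\eqref{eq:induction}.

\medskip\noindent\textbf{Step 3: The escape time.}
By~\eqref{eq:induction}, $S_{j+1}=S_j\bigl(1+(1+O(\nu^2))a_\ast\gamma S_j^q\bigr)$ for $j<\tau$. Since $\gamma\le\nu^2$, this gives $S_{j+1}^{-q}=S_j^{-q}-(1+O(\nu^2))qa_\ast\gamma$. Therefore
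\[
S_t^{-q}=qa_\ast\gamma\,\bigl(t_\ast-(1+O(\nu^2))t\bigr),\qquad t\le\tau.
\]
The left-hand side is positive, which forces $\tau<T$. Thus $S_\tau\ge\beta$, and $\beta\gg z_0$ yields $\tau=(1+o(1))t_\ast$. For $t\le(1-\varepsilon)t_\ast$, both $S_t$ and $H_t$ are at most $C_\varepsilon z_0$. This proves the first assertion of Theorem~\ref{thm:one}. At time $\tau$, we have
\[
z_\tau\ge\beta/2,\qquad\max_{k\ne k_\ast}|m_{k,\tau}|\le\pl d^{-1/2}\le\beta^2.
\]

\subsection{Growth to a macroscopic level}

Let $\epsilon_0=\epsilon_0(\sigma)\in(0,1/4)$ be the constant chosen in the next subsection. Put $T'\coloneqq\lceil C_2\beta^{-q}/\gamma\rceil$, with $C_2$ a large constant. From here on, a crude bound on the interaction suffices. Since $p\ge3$,
\begin{equation}\label{eq:crude}
\|(K-\Id_r)\phi'(\bm_j)\|_\infty\le C\mu\|\bm_j\|^2\le C\mu.
\end{equation}
Over $T'$ steps this contributes at most $\pl d^{-1/4}$, because $\beta^{-q}\le d^{1/4}$. Over the same period, \eqref{eq:noise1} applies with $h\le Cd^{-q/2}\beta^{-q}\le Cd^{-5/12}$. Both errors are $o(\beta^2)$, since $\beta^2\ge d^{-1/6}$. Hence, for $\tau\le t\le\tau+T'$,
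\[
m_{k,t}=m_{k,\tau}+\gamma\sum_{\tau\le j<t}\bigl(\phi'(m_{k,j})-F_jm_{k,j}\bigr)+o(\beta^2),\qquad F_j\coloneqq\langle\bm_j,\phi'(\bm_j)\rangle.
\]
Let $\tau'$ be the first time $t\ge\tau$ at which $z_t\notin[\beta/4,1-\epsilon_0]$, or a competitor exceeds $\beta^{3/2}$ in absolute value, or $t=\tau+T'$. For $\tau\le j<\tau'$, we have $F_j=z_j\phi'(z_j)+O(\beta^{3q/2})$.

A competitor therefore has drift $-z_j\phi'(z_j)m_{k,j}+O(\beta^{3(q+1)/2})$. Lemma~\ref{lem:damping}, with factors $1-\gamma z_j\phi'(z_j)$, gives $|m_{k,t}|=O(\beta^2+\beta^{(q+3)/2})=O(\beta^2)$ for $t\le\tau'$. So no competitor triggers $\tau'$.

The leader has drift $(1-z_j^2)\phi'(z_j)-O(\beta^{3q/2})z_j\ge cz_j^{q+1}$, with $c=\epsilon_0a_\ast/2$. Thus, for $t\le\tau'$,
\[
z_t\ge S_t'\coloneqq\beta/3+c\gamma\sum_{\tau\le j<t}z_j^{q+1}.
\]
This excludes an exit below $\beta/4$. It also shows that $S'$ doubles from any level $z$ within $\lceil z^{-q}/(c\gamma)\rceil$ steps. Since $S'_t\le1$, a large $C_2$ forces $\tau'<\tau+T'$. Therefore $z_{\tau'}>1-\epsilon_0$.

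\subsection{Convergence and stability}

Put $\delta_t\coloneqq1-z_t=\|w_t-u_{k_\ast}\|^2/2$. Writing $m_{k,t}=K_{kk_\ast}+\langle u_k,w_t-u_{k_\ast}\rangle$ gives $\sum_{k\ne k_\ast}|m_{k,t}|^3\le C(r\mu^3+\delta_t^{3/2})$. By~\eqref{eq:crude}, we can choose $\epsilon_0,c_1>0$, depending only on $\sigma$, such that whenever $\delta_t\le2\epsilon_0$,
\[
b_{k_\ast}(\bm_t)\ge(1-z_t^2)\phi'(z_t)-C(\mu+r\mu^3+\delta_t^{3/2})\ge c_1\delta_t-\pl d^{-1/2}.
\]
Let $n_0\coloneqq\lceil2/(c_1\gamma)\rceil$, and suppose that $\delta_i\le\lambda$ for some $\lambda\in[d^{-2/5}/2,\epsilon_0]$. Let $t\le i+n_0$ be such that $\delta_j\le2\lambda$ for $i\le j<t$. Then~\eqref{eq:noise2} applies with $h\le Cd^{-1/2}$, and Lemma~\ref{lem:damping} gives
\[
\delta_t\le(1-c_1\gamma)^{t-i}\lambda+\pl\bigl(d^{-1/2}+d^{-1/4}\sqrt\lambda\bigr)\le(1-c_1\gamma)^{t-i}\lambda+\lambda/4.
\]
By induction, $\delta_t\le2\lambda$ on the whole block, and $\delta_{i+n_0}\le(e^{-2}+1/4)\lambda\le\lambda/2$.

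Start at $i=\tau'$ with $\lambda=\epsilon_0$. After $O(\log d)$ blocks we may take $\lambda=d^{-2/5}/2$, and from then on $\delta_t\le d^{-2/5}$ up to time $d^{D_0}$. Finally, $T'+O(n_0\log d)=o(t_\ast)$. This completes the proof of Theorem~\ref{thm:one}.\qed

\section{Proof of the interaction estimate}\label{sec:interaction}

Fix $t$ and write $t_0=t_0(t)$. For a sufficiently large constant $C$, put
\[
\lambda_j\coloneqq C\|K\|\gamma_j\ell_{j-1}^q,\qquad\Lambda\coloneqq\exp\Bigl(\sum_{t_0<j\le t}\lambda_j\Bigr).
\]
By~\eqref{eq:budget}, $\Lambda\le\pl$. For each procedure we construct a vector $\widehat\bm_t$ such that, w.o.p.,
\begin{equation}\label{eq:goal}
\|(K-\Id_r)\psi_t(\widehat\bm_t)\|_\infty\le\pl\omega\ell_t^{q+1},\qquad\|\bm_t-\widehat\bm_t\|\le\pl Q_t.
\end{equation}
Since $\psi_t$ is $C\ell_t^q$-Lipschitz, these two bounds imply~\eqref{eq:interaction}.

Symmetry enters as follows. For $g\in\G$, we have $U^\top g=R_gU^\top$, where the permutation matrices $R_g$ act transitively on the coordinates and commute with $K$. In particular, the all-ones vector is an eigenvector of $K$. If the law of $\widehat\bm$ is invariant under every $R_g$, then $\E\psi_t(\widehat\bm)$ is a multiple of this eigenvector. Hence
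\begin{equation}\label{eq:symmetry}
\|(K-\Id_r)\,\E\psi_t(\widehat\bm)\|_\infty\le\omega\sup|\psi_t|\le C\omega\ell_t^{q+1}.
\end{equation}
Throughout, we write $w_0=Z_0/\|Z_0\|$ with $Z_0\sim\mathcal N(0,\Id_d)$.

\subsection{The tied and augmented students}

\noindent\textbf{Step 1: The clipped process.}
Let $v_0=Z_0$ and $v_j=v_{j-1}+\eta V(v_{j-1};x_j)$, so that $w_j=v_j/\|v_j\|$. With $w=v/\|v\|$, define
\[
\overline V(v)\coloneqq\|v\|\Pw_wU\phi'(U^\top w),\qquad\overline V_j(v)\coloneqq\|v\|\Pw_wU\psi_j(U^\top w),\qquad\Xi_j\coloneqq V(\cdot\,;x_j)-\overline V.
\]
By~\eqref{eq:mean}, $\Xi_j$ is centered. The clipped process is
\[
\widehat v_0=Z_0,\qquad\widehat v_j=\widehat v_{j-1}+\eta\,(\overline V_{j-1}+\Xi_j)(\widehat v_{j-1}),\qquad\widehat\bm_j\coloneqq U^\top\widehat v_j/\|\widehat v_j\|.
\]
All these fields are orthogonal to their argument, so $\|v_j\|$ and $\|\widehat v_j\|$ are nondecreasing. They also commute with $\G$ for each fixed sample, because $f_{gw}=f_w$ and $U^\top g=R_gU^\top$. Hence~\eqref{eq:symmetry} applies to $\widehat\bm_t$ conditionally on $x_1,\dots,x_t$.

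By~\eqref{eq:clip}, the restriction of $\overline V_j$ to the unit sphere has norm and Lipschitz constant at most $C\|K\|\ell_j^q$. By homogeneity, $\|\eta\,\mathrm D\overline V_{j-1}\|\le\lambda_j$ away from the origin.

\medskip\noindent\textbf{Step 2: Stability.}
Let $B_j$ and $X_j$ be the matrices $\eta\,\mathrm D\overline V_{j-1}$ and $\eta\,\mathrm D\Xi_j$, evaluated at a point determined by the past, or averaged over a segment determined by the past. For $i\le n\le t$, put
\[
J_{i,n}\coloneqq(\Id_d+B_n+X_n)\cdots(\Id_d+B_{i+1}+X_{i+1}).
\]
We claim that
\begin{equation}\label{eq:stability}
\max_{i\le n\le t}\|J_{i,n}\|\le2\Lambda\quad\text{w.o.p.},\qquad\qquad\E\bigl[\|J_{0,t}\|_{\mathrm F}^2\bigm|Z_0\bigr]\le2d\Lambda^2.
\end{equation}
The $X_j$ are martingale differences with polynomial entries. By Lemma~\ref{lem:gradient} and Jensen's inequality, $\E_{j-1}X_jX_j^\top$ and $\E_{j-1}X_j^\top X_j$ have norm at most $\pl\eta^2d$. Taking traces gives $X_j\prec\eta d$. Note that $\eta d\le d^{-1/2}$ and $\eta^2dt\le(\log d)^{-A}$.

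Fix $i$, and stop at the first $n$ with $\|J_{i,n}\|>2\Lambda$. By Lemma~\ref{lem:martingale}(a), w.o.p.\ the stopped martingale $\sum_jX_jJ_{i,j-1}$ has norm at most $\pl\Lambda(\eta d+\sqrt{\eta^2dt})$, which is at most $1$ for $A$ large. Up to and including the stopping time,
\[
\|J_{i,n}\|\le2+\sum_{i<j\le n}\lambda_j\|J_{i,j-1}\|.
\]
Gronwall's inequality gives $\|J_{i,n}\|\le2\Lambda$, so stopping never occurs. The second claim follows by iterating $\E_{j-1}\|J_{0,j}\|_{\mathrm F}^2\le((1+\lambda_j)^2+\pl\eta^2d)\|J_{0,j-1}\|_{\mathrm F}^2$.

\medskip\noindent\textbf{Step 3: Concentration over the initialization.}
Regard one coordinate of $(K-\Id_r)\psi_t(\widehat\bm_t)$ as a function $F(Z_0)$, with the samples fixed. It is smooth away from the origin. The Jacobian of $Z_0\mapsto\widehat v_t$ is a product $J_{0,t}$ as above, and each row of $K-\Id_r$ has norm at most $\omega$. Hence
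\[
\|\nabla F(Z_0)\|\le C\omega\ell_t^q\,\|J_{0,t}\|/\|Z_0\|.
\]
By~\eqref{eq:stability}, for some $\Gamma=\pl\omega\ell_t^qd^{-1/2}$ we have $\|\nabla F\|\le\Gamma$ w.o.p.\ and $\E\|\nabla F\|^2\le d^2\Gamma^2$.

We now use the rotation argument of Maurey and Pisier \citep{pisier}. Let $Z'$ be an independent copy of $Z_0$, and set $Z(\varphi)\coloneqq Z_0\sin\varphi+Z'\cos\varphi$. Almost surely this path avoids the origin, and
\[
F(Z_0)-F(Z')=\int_0^{\pi/2}\langle\nabla F(Z(\varphi)),\dot Z(\varphi)\rangle\,\mathrm d\varphi.
\]
For each $\varphi$, the vectors $Z(\varphi)$ and $\dot Z(\varphi)$ are standard Gaussian, independent of each other and of the samples. Split the integrand according to whether $\|\nabla F(Z(\varphi))\|\le\Gamma$, and average over $Z'$. This gives $F-\E[F\mid x_1,\dots,x_t]=F_1+F_2$, where
\[
\|F_1\|_{L^n}\le2\sqrt n\,\Gamma\quad(n\ge2),\qquad\E|F_2|\le2d\Gamma\,\Prob(\|\nabla F\|>\Gamma)^{1/2}.
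\]
Markov's inequality, with $n=N$ for $F_1$, shows that $|F_1+F_2|\le\pl\Gamma$ w.o.p. Together with~\eqref{eq:symmetry} and $\ell_t\ge d^{-1/2}$, this proves the first bound in~\eqref{eq:goal}.

\medskip\noindent\textbf{Step 4: Comparison with SGD.}
Average the Jacobians over the segment from $\widehat v_{j-1}$ to $v_{j-1}$. Then
\[
v_j-\widehat v_j=(\Id_d+B_j+X_j)(v_{j-1}-\widehat v_{j-1})+\eta(\overline V-\overline V_{j-1})(v_{j-1}).
\]
Unrolling this recursion, and using~\eqref{eq:stability} and $\|v_j\|\le\|v_t\|$, we obtain w.o.p.
\[
\|v_t-\widehat v_t\|\le C\Lambda\|v_t\|\,\eta\sum_{j<t}\|\phi'(\bm_j)-\psi_j(\bm_j)\|\le\pl\|v_t\|Q_t.
\]
Since $\|\bm_t-\widehat\bm_t\|\le2\|U\|\,\|v_t-\widehat v_t\|/\|v_t\|$, the second bound in~\eqref{eq:goal} follows.

\subsection{The untied student}\label{sec:untied}

A rounded label takes only polynomially many values. It can therefore be made independent of the input by moving the input a distance $O(\log d)$. Let $\widehat y(x)$ be a point of $d^{-1}\mathbb Z\cap[-d,d]$ nearest to $f^\ast(x)$.

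\begin{lemma}[Decoupling the label]\label{lem:coupling}
There is a pair $(x',Z)$ of standard Gaussian vectors in $\R^d$ such that $Z$ is independent of $\widehat y(x')$ and $x'-Z\prec1$.
\end{lemma}

\begin{proof}
Let $\mathbb G$ be the standard Gaussian measure, and put $\epsilon\coloneqq e^{-N}$ and $R\coloneqq4\log d$. Take a value of $\widehat y$ with probability at least $\epsilon$, and let $\pi\le\mathbb G/\epsilon$ be the law of $x'$ given this value. For a closed set $S$ with closed $R$-neighborhood $S^R$, we have $\mathbb G(S)(1-\mathbb G(S^R))\le e^{-R^2/4}=\epsilon^4$ \citep{maurey}. If $\pi(S)\ge\epsilon$, then $\mathbb G(S)\ge\epsilon^2$, and so $\mathbb G(S^R)\ge1-\epsilon$. Thus $\pi(S)\le\mathbb G(S^R)+\epsilon$ for every closed $S$.

By the theorem of \citet{strassen}, this condition yields a coupling of $\pi$ and $\mathbb G$ under which the distance exceeds $R$ with probability at most $\epsilon$. For the remaining values of $\widehat y$, use the independent coupling. Then $Z$ has conditional law $\mathbb G$ given every value, and $\Prob(\|x'-Z\|>R)\le(2d^2+2)\epsilon$. The moment condition in the definition of $\prec$ holds because both vectors are Gaussian.
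\end{proof}

\noindent\textbf{Step 1: SGD as a sequence of rotations.}
Let $(x'_j,Z_j)_{j\ge1}$ be independent copies of this pair. Let $\xi_j$ be standard normal variables, independent of each other and of everything else. We realize the inputs as
\[
x_j\coloneqq\Pw_{w_{j-1}}x'_j+\xi_jw_{j-1}.
\]
Given the past, $x_j$ is standard Gaussian, so the trajectory has the correct law. With $w=w_{j-1}$, define
\[
Y_j\coloneqq y_j\sigma'(\xi_j),\qquad\widehat Y_j\coloneqq\widehat y(x'_j)\sigma'(\xi_j),\qquad\zeta_j\coloneqq\frac{U^\top\Pw_wx'_j}{\|\Pw_wx'_j\|},\qquad\widehat\zeta_j\coloneqq\frac{U^\top Z_j}{\sqrt d}.
\]
The update~\eqref{eq:untied} becomes
\begin{equation}\label{eq:rotation}
\bm_j=\cos\vartheta_j\;\bm_{j-1}+\sin\vartheta_j\;\zeta_j,\qquad\vartheta_j\coloneqq\arctan\bigl(\alpha_jY_j\|\Pw_wx'_j\|\bigr).
\end{equation}
For a small step, \eqref{eq:mean} gives
\begin{equation}\label{eq:rotmean}
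\E_{j-1}[\tan\vartheta_j\;\zeta_j]=\gamma_jb(\bm_{j-1}).
\end{equation}
We will use the estimates
\begin{equation}\label{eq:close}
\begin{gathered}
Y_j,\widehat Y_j\prec1,\qquad\|\Pw_wx_j'\|-\sqrt d\prec1,\qquad\widehat\zeta_j\prec\sqrt{r/d},\\
\zeta_j-\widehat\zeta_j\prec d^{-1/2},\qquad Y_j-\widehat Y_j\prec r^{-1/2}.
\end{gathered}
\end{equation}
The first line follows from $\E y^2\le\pl$, concentration of the Gaussian norm, and $\|U\|_{\mathrm F}^2=r$. The bound on $\zeta_j-\widehat\zeta_j$ then follows from $x'_j-Z_j\prec1$ and $\langle w,x'_j\rangle\prec1$. For the last bound, $x_j$ is obtained from $x'_j$ by resampling the coordinate along $w$. The Gaussian Poincar\'e inequality in that coordinate gives
\[
\E_{j-1}(f^\ast(x_j)-f^\ast(x'_j))^2\le2\,\E_x\langle w,\nabla f^\ast(x)\rangle^2=\frac2r\,\bm_{j-1}^\top\phi'(K)\bm_{j-1}\le\frac{C\|K\|^2}r.
\]
Here we used Schur's inequality, by which every positive entrywise power of $K$ has norm at most $\|K\|$. Rounding the label adds an error $\prec d^{-1}$.

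For a small step, put $\widehat\vartheta_j\coloneqq\arctan(\theta_j\widehat Y_j)$. For a large step, let $\widehat\vartheta_j$ be $\vartheta_j$ rounded toward zero to a multiple of $1/d$.

\medskip\noindent\textbf{Step 2: Loss of memory.}
We claim that, if $t_0>0$, then w.o.p.
\begin{equation}\label{eq:forget}
\sum_{t_0<j\le t}(1-\cos\vartheta_j)\ge\log d,\qquad\sum_{t_0<j\le t}(1-\cos\widehat\vartheta_j)\ge\log d.
\end{equation}
Since $\E y^2\ge c$, hypercontractivity and the Paley--Zygmund inequality give $\Prob(|y|\ge c')\ge c'$ for some $c'>0$. Choose $c''>0$ with $\Prob(|\sigma'(\xi_j)|<c'')\le c'/2$. Then each of $|Y_j|$ and $|\widehat Y_j|$ is at least $c'c''/2$ with conditional probability at least $c'/2$.

Each summand $I_j\in[0,1]$ in~\eqref{eq:forget} therefore satisfies $\E_{j-1}I_j\ge c\theta_j^2$, and so $\E_{j-1}e^{-I_j}\le e^{-c\theta_j^2/2}$. If $t_0>0$, the $\theta_j^2$ in the window add up to more than $N-1$. By Markov's inequality, each bound in~\eqref{eq:forget} fails with probability at most $de^{-c(N-1)/2}$.

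\medskip\noindent\textbf{Step 3: A Gaussian clipped process.}
For $\bm\in\R^r$, let $\overline\bm$ be its projection onto the ball of radius $\|K\|^{1/2}$. Set $\widehat b_j(\bm)\coloneqq(K-\overline\bm\,\overline\bm^\top)\psi_j(\overline\bm)$. This map commutes with every $R_g$, and $\gamma_j\widehat b_{j-1}$ is $\lambda_j$-Lipschitz. Define
\[
\widehat\bm_{t_0}\coloneqq\frac{U^\top Z_0}{\sqrt d},\qquad\widehat\bm_j\coloneqq\cos\widehat\vartheta_j\;\widehat\bm_{j-1}+\gamma_j\widehat b_{j-1}(\widehat\bm_{j-1})+\sin\widehat\vartheta_j\;\widehat\zeta_j.
\]
Suppose first that the angles are fixed numbers. Then $\widehat\bm_t$ is an equivariant function of the Gaussian vectors $(Z_j)_{j\ge0}$, so~\eqref{eq:symmetry} applies. Perturb these vectors, and denote the resulting differences by $\delta$. Cauchy--Schwarz gives
\begin{align*}
\|\delta\widehat\bm_j\|&\le(\cos\widehat\vartheta_j+\lambda_j)\|\delta\widehat\bm_{j-1}\|+|\sin\widehat\vartheta_j|\,\|\delta\widehat\zeta_j\|\\
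&\le(1+\lambda_j)\bigl(\|\delta\widehat\bm_{j-1}\|^2+\|\delta\widehat\zeta_j\|^2\bigr)^{1/2}.
\end{align*}
Hence $\widehat\bm_t$ is $\Lambda\sqrt{\|K\|/d}$-Lipschitz in $(Z_j)_{j\ge0}$. By Gaussian concentration, the first bound in~\eqref{eq:goal} fails with probability at most $2re^{-N^2/2}$.

Now return to the actual angles. Those of the small steps depend only on $(\widehat Y_j)$, which is independent of $(Z_j)$, so we may condition on them. The window contains at most $N$ large steps, and each of their angles takes at most $4d$ values. A union bound over these values leaves a failure probability of at most $2r(4d)^Ne^{-N^2/2}$. This proves the first bound in~\eqref{eq:goal}.

\medskip\noindent\textbf{Step 4: Comparison with SGD.}
Put
\[
\mathbf e_j\coloneqq\bm_j-\cos\widehat\vartheta_j\;\bm_{j-1}-\gamma_j\widehat b_{j-1}(\bm_{j-1})-\sin\widehat\vartheta_j\;\widehat\zeta_j.
\]
For a large step, $\mathbf e_j\prec d^{-1/2}$ by~\eqref{eq:rotation} and~\eqref{eq:close}. For a small step, $\mathbf e_j$ is the sum of the four terms
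\begin{align*}
\mathbf e^{(1)}_j&\coloneqq\tan\vartheta_j\;\zeta_j-\tan\widehat\vartheta_j\;\widehat\zeta_j-\gamma_jb(\bm_{j-1}),\\
\mathbf e^{(2)}_j&\coloneqq(\sin\vartheta_j-\tan\vartheta_j)\zeta_j-(\sin\widehat\vartheta_j-\tan\widehat\vartheta_j)\widehat\zeta_j,\\
\mathbf e^{(3)}_j&\coloneqq(\cos\vartheta_j-\cos\widehat\vartheta_j)\bm_{j-1},\\
\mathbf e^{(4)}_j&\coloneqq\gamma_j(K-\bm_{j-1}\bm_{j-1}^\top)(\phi'-\psi_{j-1})(\bm_{j-1}).
\end{align*}
By~\eqref{eq:close}, both tangents are $\prec\theta_j$, and their difference is $\prec\theta_jr^{-1/2}$. The first term is a martingale difference, by~\eqref{eq:rotmean} and the independence of $\widehat Y_j$ and $Z_j$. It therefore satisfies $\mathbf e_j^{(1)}\prec\theta_jd^{-1/2}$. As functions of $z=\tan\vartheta$, the quantities $\sin\vartheta-\tan\vartheta$ and $\cos\vartheta$ have derivatives bounded by $3z^2/2$ and $|z|$. Hence
\[
\mathbf e_j^{(2)}\prec\theta_j^3d^{-1/2},\qquad\mathbf e_j^{(3)}\prec\theta_j^2r^{-1/2}\|\bm_{j-1}\|\le\theta_j^2\|\bm_{j-1}\|_\infty.
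\]
Also, $\sum_j\|\mathbf e_j^{(4)}\|\le\|K\|Q_t$. Since $\sum_{t_0<j\le t}\theta_j^2\le N$, Lemma~\ref{lem:martingale}(a) shows that w.o.p.\ all partial sums of $\mathbf e_j$ in the window have norm at most $\pl Q_t$.

Define $\mathbf s_{t_0}=0$ and $\mathbf s_j=\cos\widehat\vartheta_j\,\mathbf s_{j-1}+\mathbf e_j$. Then $\|\mathbf s_j\|\le\pl Q_t$ by Lemma~\ref{lem:damping}. The remainder $\rho_j\coloneqq\|\bm_j-\widehat\bm_j-\mathbf s_j\|$ satisfies $\rho_j\le(\cos\widehat\vartheta_j+\lambda_j)\rho_{j-1}+\lambda_j\|\mathbf s_{j-1}\|$. Consequently,
\[
\rho_t\le\Lambda\exp\Bigl(-\sum_{t_0<j\le t}(1-\cos\widehat\vartheta_j)\Bigr)\rho_{t_0}+\Lambda\pl Q_t.
\]
If $t_0=0$, then $\rho_0\le\|U\|\,\bigl|1-\|Z_0\|/\sqrt d\bigr|\prec d^{-1/2}$. If $t_0>0$, then w.o.p.\ $\rho_{t_0}\le\pl$, and the exponential is at most $1/d$ by~\eqref{eq:forget}. In both cases $\|\bm_t-\widehat\bm_t\|\le\pl Q_t$. This completes the proof of Proposition~\ref{prop:interaction}.\qed

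\section{Lower bounds}

We prove Theorem~\ref{thm:nonescape} by applying Proposition~\ref{prop:interaction} with a constant level $\ell$. If $\|\bm_i\|_\infty\le\ell$ for all $i\le j$, then no clipping has occurred and $Q_j\le2\ell$. Moreover, $|\langle\bm_j,\phi'(\bm_j)\rangle|\le C\|K\|\ell^q$. So, wherever~\eqref{eq:interaction} holds,
\begin{equation}\label{eq:smalldrift}
\max_{i\le j}\|\bm_i\|_\infty\le\ell\quad\Longrightarrow\quad\|b(\bm_j)\|_\infty\le\pl\ell^{q+1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nonescape}\textup{(a)}]
Take $\ell=d^{-1/2}(\log d)^2$. On the stated horizon, $\gamma t\ell^q\le\pl(\log d)^{-A}$, so~\eqref{eq:budget} holds for $A$ large. W.o.p., $\|\bm_0\|_\infty\le\ell/2$. If the bound $\ell$ holds before time $t$, then~\eqref{eq:noise1} and~\eqref{eq:smalldrift} give
\[
\|\bm_t\|_\infty\le\ell/2+\pl\gamma t\ell^{q+1}+\pl(\log d)^{-A/2}\ell\le\ell.
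\]
Induction on $t$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonescape}\textup{(b)}]
Let $T\coloneqq rd^{p-1}(\log d)^{-B}$, and use the representation~\eqref{eq:rotation}. Each coordinate of $\zeta_j$ is $\prec d^{-1/2}$. For a small step, \eqref{eq:rotmean} shows that the $k$th coordinate of $\sin\vartheta_j\,\zeta_j$ is the sum of $\gamma_jb_k(\bm_{j-1})$, a martingale difference $\prec\theta_jd^{-1/2}$, and a term $\prec\theta_j^3d^{-1/2}$. For a large step, this coordinate is $\prec d^{-1/2}=\theta_j^2d^{-1/2}$.

Apply Lemmas~\ref{lem:martingale}(a) and~\ref{lem:damping} to each coordinate on the window $(t_0(t),t]$. The starting value contributes at most $1/d$ if $t_0(t)>0$, by~\eqref{eq:forget}, and at most $\pl d^{-1/2}$ if $t_0(t)=0$. Hence there is $C_3=C_3(\sigma)$ such that, w.o.p., for all $t\le T$,
\begin{equation}\label{eq:windowbound}
\|\bm_t\|_\infty\le\frac\ell2+2\sum_{t_0(t)<j\le t}\gamma_j\|b(\bm_{j-1})\|_\infty,\qquad\ell\coloneqq\frac{(\log d)^{C_3}}{\sqrt d}.
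\end{equation}
By~\eqref{eq:window} and Cauchy--Schwarz, whatever the step sizes,
\[
\sum_{t_0(t)<j\le t}\gamma_j\le\frac1{\sqrt{rd}}\sum_{t_0(t)<j\le t}\theta_j\le\sqrt{\frac{NT}{rd}}=d^{q/2}(\log d)^{1-B/2}.
\]
For $B$ large, condition~\eqref{eq:budget} therefore holds at the constant level $\ell$ for every $t\le T$. Suppose that $\|\bm_j\|_\infty\le\ell$ for all $j<t$. By~\eqref{eq:smalldrift}, the last term in~\eqref{eq:windowbound} is at most $\pl(\log d)^{-B/2}\ell\le\ell/2$. So $\|\bm_t\|_\infty\le\ell$. Induction on $t$, with $B\ge C_3$, proves the claim.
\end{proof}

\section{Conclusion}

Weight sharing and full augmentation keep their $r$-fold advantage for groups of order up to $d/\operatorname{polylog}(d)$, and no deterministic learning-rate schedule lets the untied learner catch up. The threshold $r=\sqrt d$ marks the failure of a worst-case estimate. The dynamics beyond it still select the largest initial correlation, because the interactions between teacher directions cancel.

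Two questions remain. The first is recovery when $d/r$ is at most polylogarithmic, including $r=d$. There the Gram matrix may be far from the identity, and our stability bound is too weak. The second is whether the tied learner also needs $\widetilde\Omega(d^{p-1})$ samples under every schedule. Its gradient is not a scalar multiple of the projected input, so the coupling of Subsection~\ref{sec:untied} does not apply.

\appendix

\section{Teacher geometry and initialization}\label{sec:geometry}

We use the following bound \citep[Theorem~4.1.1]{tropp15}. Let $X$ be an $n_1\times n_2$ matrix with centered, jointly Gaussian entries, and suppose that $\E XX^\top$ and $\E X^\top X$ have norm at most $v$. Then
\begin{equation}\label{eq:series}
\E\|X\|\le\sqrt{2v\log(n_1+n_2)},\qquad\Prob(\|X\|\ge z)\le(n_1+n_2)e^{-z^2/(2v)}.
\end{equation}
For $Z\sim\mathcal N(0,\Id_d)$, Assumption~\ref{hyp:group} gives
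\begin{equation}\label{eq:orbitvar}
\E\,U(Z)^\top U(Z)=d\,\Id_r,\qquad\E\,U(Z)U(Z)^\top=r\,\Id_d.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Write $w^\ast=Z/\|Z\|$. W.o.p., $\|Z\|^2\ge d/2$. For $g\ne\Id_d$, the quadratic form $\langle Z,gZ\rangle$ is centered, and $\|g\|_{\mathrm F}^2=d$. By the Hanson--Wright inequality, its absolute value exceeds $\frac12\sqrt d\log d$ with probability at most $2e^{-c(\log d)^2}$. This gives the bound on $\mu$.

Let $M(Z)\coloneqq U(Z)^\top U(Z)$, let $Z'$ be an independent copy of $Z$, and put $Z_\pm\coloneqq(Z\pm Z')/\sqrt2$. Then $M(Z)-M(Z')=U(Z_+)^\top U(Z_-)+U(Z_-)^\top U(Z_+)$. By Jensen's inequality,
\[
\E\|M(Z)-d\,\Id_r\|\le2\,\E\|X\|,\qquad X\coloneqq U(Z)^\top U(Z').
\]
Given $Z$, the matrix $X$ is Gaussian, and $\E[XX^\top\mid Z]=rM(Z)$. The $(g,g')$ entry of $\E[X^\top X\mid Z]$ is $\sum_k\langle g^{-1}kZ,g'^{-1}kZ\rangle$. This matrix is thus a sum of $r$ conjugates of $M(Z)$ by permutations. So~\eqref{eq:series} applies with $v=r\|M(Z)\|$.

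Put $u\coloneqq\E\|M(Z)/d-\Id_r\|$ and $\varrho\coloneqq r\log(2r)/d$. We obtain $u\le\sqrt{8\varrho(1+u)}$, and hence $u\le C(\sqrt\varrho+\varrho)\le C\sqrt{r/d}\,\log d$. Finally, $\|Z\|^2$ is a diagonal entry of $M(Z)$, so $\omega\le2\|M(Z)-d\,\Id_r\|/\|Z\|^2$. Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Here $\omega\le(\log d)^{-3}$. Write $\bm_0=K^{1/2}X/\|Z_0\|$, where $X\coloneqq K^{-1/2}U^\top Z_0$ is standard Gaussian in $\R^r$. The coordinates of $(K^{1/2}-\Id_r)X$ are Gaussian with variance at most $\omega^2$. W.o.p., they are all at most $(\log d)^{-2}$ in absolute value.

For $r\to\infty$ independent normal or half-normal variables, the maximum is $(1+o_{\Prob}(1))\sqrt{2\log r}$. The gap between the two largest values, multiplied by $\sqrt{2\log r}$, converges in law to a standard exponential variable \citep[Chapters~1--2]{llr}. With probability $1-o(1)$, this gap therefore exceeds $1/\log d$. The corresponding gap for $K^{1/2}X$ then exceeds $1/(2\log d)$, which is larger than $2\nu\sqrt{2\log r}$. Since $\|Z_0\|/\sqrt d\to1$ in probability, all three assertions follow.
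\end{proof}

\section{Proofs of stochastic gradient estimates}\label{sec:gradients}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
\textbf{The label.}
We have $\E y^2=r^{-1}\sum_{k,k'}\phi(K_{kk'})$. By Schur's inequality, this is at most $\phi(1)\|K\|$, so $y\prec1$. Since $\phi(z)\ge-C|z|^3$ on $[-1,1]$ for every $p\ge2$, it is also at least $\phi(1)-Cr\mu^3\ge c$.

\medskip\noindent\textbf{Norms.}
Put $G\coloneqq y\widehat\nabla f_w(x)$ and $H\coloneqq y\widehat\nabla^2f_w(x)$. Then
\[
G=\frac y{\sqrt r}\sum_g\sigma'(\langle gw,x\rangle)\,g^{-1}x,\qquad He=\frac y{\sqrt r}\sum_g\sigma''(\langle gw,x\rangle)\langle ge,x\rangle\,g^{-1}x.
\]
Each is the image under $U(x)$ of a vector whose $r$ entries are $\prec r^{-1/2}$. By~\eqref{eq:series} and~\eqref{eq:orbitvar}, $U(x)\prec\sqrt d$. Hence $G\prec\sqrt d$ and $He\prec\sqrt d$. The three norm bounds now follow from $V(w)=\Pw_wG$ and
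\[
\mathrm DV(v)=\Pw_wGw^\top-wG^\top\Pw_w+\Pw_wH\Pw_w-\langle w,G\rangle\Pw_w.
\]

\noindent\textbf{Teacher coordinates.}
Write $\langle u_k,\widehat\nabla f_w(x)\rangle=\langle F(x),x\rangle$, where $F(x)\coloneqq r^{-1/2}\sum_g\sigma'(\langle gw,x\rangle)\,u_{gk}$. Then
\[
\E\|F\|^2\le C\|K\|,\qquad\operatorname{div}F=\frac{m_k(w)}{\sqrt r}\sum_g\sigma''(\langle gw,x\rangle).
\]
Since $F$ has degree at most $P-1$, Gaussian integration by parts gives
\[
\E(\langle F,x\rangle-\operatorname{div}F)^2=\E\|F\|^2+\E\tr\bigl((\mathrm DF)^2\bigr)\le\E\|F\|^2+\E\|\mathrm DF\|_{\mathrm F}^2\le P\,\E\|F\|^2.
\]
Both $\operatorname{div}F$ and $m_k(w)\langle w,\widehat\nabla f_w\rangle$ have $L^2$ norm at most $C\sqrt r\,|m_k(w)|$. Therefore
\[
\|\langle u_k,\Pw_w\widehat\nabla f_w\rangle\|_{L^2}\le C\bigl(\|K\|^{1/2}+\sqrt r\,|m_k(w)|\bigr).
\]
Hypercontractivity and $y\prec1$ give the last assertion.
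\end{proof}

\end{document}
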